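# Tight Bounds for One-Pass Overlapping Clustering of Edge-Colored Hypergraphs: A Covering Blueprint Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Local ECC, each node of an edge-colored hypergraph receives at most $b$ colors, and an edge is a mistake if one of its nodes lacks its color. Lee, Shin, and An gave a linear-time primal-dual algorithm that reads each node once. When allowed $B\ge b$ colors per node, it makes at most $\frac{B+1}{B+1-b}$ times as many mistakes as the best solution with $b$ colors per node. We determine exactly how far one-pass algorithms can improve this guarantee. With $k>B$ colors in total, the optimal ratio is
$$\min_{a\in\{0,\dots,B-b\}}\Bigl(1-\frac ak\Bigr)\frac{B+1-a}{B+1-b-a}.$$
This holds both for streaming algorithms with near-linear memory and for randomized online algorithms with unlimited memory. The lower bounds are unconditional. In particular, the ratio $b+1$ is optimal even with only $b+1$ colors, and the bicriteria ratio is optimal if and only if $k\ge B(B+1-b)/b$. As a special case, the trivial factor $d$ is optimal for semi-streaming vertex cover in $d$-partite $d$-uniform hypergraphs, which extends a recent theorem of Assadi, Jiang, and Xiang from $d=2$ to every $d$.

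## 1 Introduction

Edge-colored clustering (ECC) groups items according to the categories of the interactions in which they take part [2, 3]. For example, nodes may be researchers, edges may be author lists, and colors may be fields. We then want to assign fields to researchers so that, for most papers, every author is assigned the paper's field. Since a researcher can work in several fields, Crane et al. [6] introduced Local ECC, in which each node may receive up to $b$ colors.

Lee, Shin, and An [12] gave a primal-dual $(b+1)$-approximation algorithm for this problem. Their bicriteria analysis gives the ratio $\frac{B+1}{B+1-b}$ when the algorithm may use $B\ge b$ colors per node. The algorithm is fast because it visits each node once and remembers one number per edge. It is therefore an online algorithm, as they point out, and also a single-pass streaming algorithm.

They also proved that beating $b+1$ is hard under the Unique Games Conjecture. That result leaves three questions about their algorithm.

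1. The reduction gives every edge its own color, whereas their benchmarks have between 2 and 55 colors. With $b+1$ colors and fixed $b$, a theorem of Lovász [14] gives an offline $\frac{b+1}2$-approximation. Can a one-pass algorithm also profit from a small palette?
2. The result bounds running time. Would more computation help an algorithm that reads its input only once?
3. No lower bound was given for the bicriteria guarantee. Is it optimal?

We answer all three. For integers $k>B\ge b\ge1$, where $k$ is the number of colors, define
$$\rho=\rho(k,b,B):=\min_{a\in\{0,\dots,B-b\}}\Bigl(1-\frac ak\Bigr)\frac{B+1-a}{B+1-b-a}.\tag{1}$$
We prove that $\rho$ is the optimal ratio in both one-pass models. If $B=b$, then $\rho=b+1$ for every $k>b$, so no improvement is possible. If $B>b$, a small palette does help. For example, $\rho(10,1,4)=6/5$, while the previous guarantee is $5/4$.

The closest earlier results concern $b=B=1$, where the hard instances encode vertex cover in graphs. Assadi, Jiang, and Xiang [4, 5] introduced *blueprints* to prove that 2 is optimal in the semi-streaming model. Tang and Zhang [19] used those blueprints to prove the same bound online. We build on this method. However, those blueprints are certified by a matching, and for vertex cover in $d$-uniform hypergraphs such a certificate cannot give more than $O(\log d)$ (see the final remarks of Section 3.2). Our main technical contribution is a blueprint whose *integral* covers can be bounded directly.

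The results are arranged as follows.

- Section 3.1 gives a linear-time algorithm with ratio $\rho$ (Theorem 3.1) and identifies when it improves on [12] (Corollary 3.2). It also shows that deterministic online algorithms never improve on [12] (Theorem 3.3). The proofs are in Appendix B.
- Section 3.2 gives the matching lower bound (Theorem 3.4), which is our main result, and its consequence for hypergraph vertex cover (Corollary 3.8). The proof, in Appendix C, is self-contained.

**Related work.** Appendix A discusses further work and attributes the ingredients of the proof.

## 2 Problem definitions

An instance consists of a hypergraph $H=(V,E)$ with $m=|E|$ edges, a set $C$ of $k$ colors, and a color $c_e\in C$ for each edge. We write $\delta(v)$ for the set of edges containing $v$, and $\chi(F)$ for the set of colors appearing in $F\subseteq E$.

**Definition 2.1.** A coloring $\sigma:V\to2^C$ *satisfies* an edge $e$ if $c_e\in\sigma(v)$ for all $v\in e$. Otherwise $e$ is a *mistake*. We let $\mathsf{OPT}_b$ be the least number of mistakes among colorings with $|\sigma(v)|\le b$ for all $v$.

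Call $F\subseteq E$ *$B$-feasible* if $|\chi(\delta(v)\cap F)|\le B$ for every $v$. The edges satisfied by a coloring with budget $B$ form a $B$-feasible set. Conversely, the coloring $\sigma(v)=\chi(\delta(v)\cap F)$ satisfies all of $F$. We therefore regard $F$ as the output and $|E\setminus F|$ as its cost.

In both models below, the algorithm knows $b$, $B$, $C$, and the names and colors of the edges. The nodes then arrive one at a time, each with its list $\delta(v)$. The input is fixed before the algorithm's random bits are drawn.

**Definition 2.2.** An *online algorithm* irrevocably gives each node at most $B$ colors on arrival. Its output is the set of satisfied edges. Its memory is unlimited.

**Definition 2.3.** A *streaming algorithm* carries a bounded number of bits from one node to the next and outputs a set $F\subseteq E$ at the end. It makes no earlier commitment.

Our lower bounds allow unlimited computation and a free read-only random string. An algorithm has *ratio* $\alpha$ if its output is always $B$-feasible and has expected cost at most $\alpha\,\mathsf{OPT}_b$.

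Throughout, $k>B\ge b\ge1$ are constants, and
$$K:=B+1,\qquad s:=B+1-b.$$
If $K$ edges of distinct colors share a node, then the algorithm must lose at least one of them, and a solution with budget $b$ must lose at least $s$.

We allow empty and parallel edges. They can be avoided by giving every edge a private node at the start of the input, which affects none of our proofs.

## 3 Proposed algorithm and lower bounds

### 3.1 The algorithm

The algorithm reserves $a$ of its $B$ slots for a random set of colors, whose edges it never loses. On the other edges it runs a unit-weight form of the algorithm of [12] with the remaining $B-a$ slots.

**Algorithm 1.**

1. Let $a$ attain the minimum in (1). Arrange $C$ on a cycle, and let $C_0$ consist of $a$ consecutive colors with a uniformly random starting point. Set $F\gets E$.
2. When a node $v$ arrives:
   - While $|\chi(\delta(v)\cap F)\setminus C_0|>B-a$, remove from $F$ any $K-a$ edges of $\delta(v)\cap F$ whose colors are distinct and outside $C_0$.
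   - Set $\sigma(v)\gets\chi(\delta(v)\cap F)$.

Reserving slots worsens the ratio on the remaining edges. On the other hand, those edges carry only a $1-a/k$ fraction of the optimum in expectation. Formula (1) balances the two effects.

**Theorem 3.1.** *Algorithm 1 has ratio $\rho$. It is online, runs in linear time, and carries $m+O(\log k)$ bits between nodes. There is also a deterministic streaming algorithm with ratio $\rho$ that carries $km$ bits.*

**Corollary 3.2.** *We have $\rho\le\frac{B+1}{B+1-b}$, with equality if and only if $k\ge B(B+1-b)/b$.*

In the online model, the improvement requires randomness.

**Theorem 3.3.** *For every $k>B$, no deterministic online algorithm has ratio below $\frac{B+1}{B+1-b}$.*

### 3.2 The lower bound

**Theorem 3.4.** *For all $k>B\ge b\ge1$ and $\epsilon\in(0,1)$, there is $\mu>0$ with the following property. For infinitely many $m$, there are a number $U\ge\mu m$ and a distribution on instances with $m$ edges and $k$ colors such that every node lies in exactly $B+1$ edges, all of distinct colors, and the following holds.*

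*Take any randomized algorithm that is either online, or streaming with at most $m^{1+\mu/\log\log m}$ bits. With probability at least $1-\epsilon$:*

1. *$\mathsf{OPT}_b\le U$; and*
2. *the output is not $B$-feasible, or its cost is at least $(\rho-\epsilon)U$.*

Since $\epsilon$ is arbitrary, the theorem excludes every ratio below $\rho$, even with an additive error of $o(m)$. It also excludes algorithms that achieve such a ratio only with some fixed positive probability.

The proof passes through an object of constant size.

**Definition 3.5.** A *covering blueprint* consists of:

- a finite set $P$ of *types*, each with a color in $C$;
- a finite alphabet $\Omega$ with $|\Omega|\ge2$, and an integer $T\ge1$;
- a nonempty subset $S$ of $E_0:=P\times\Omega^T$.

An element $e=(p,u_1,\dots,u_T)\in E_0$ has the color of $p$. For $z\in\Omega^{T-t+1}$, write $e\langle z\rangle:=(p,u_1,\dots,u_{t-1},z)$. A *$t$-conflict* is a set of $K$ elements $e^1,\dots,e^K$ of distinct colors such that

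- (i) they agree in the letters $u_{t+1},\dots,u_T$; and
- (ii) for every $z\in\Omega^{T-t+1}$, at least $s$ of the elements $e^i\langle z\rangle$ lie in $S$.

The *value* of the blueprint is the minimum of $|E_0\setminus F|/|S|$ over all sets $F\subseteq E_0$ that contain no $t$-conflict for any $t$.

The letter $u_t$ is unconstrained in a $t$-conflict. If the $K$ elements agree in that letter too, then $S$ contains at least $s$ of them. If they disagree, $S$ may miss them all. In our hard instances, the algorithm will be unable to tell these two cases apart.

**Lemma 3.6.** *For every $\epsilon>0$, there is a covering blueprint of value at least $\rho-\epsilon$.*

**Lemma 3.7.** *If there is a covering blueprint of value $\lambda$, then Theorem 3.4 holds with $\lambda$ in place of $\rho$.*

We explain informally where (1) comes from. Reveal the letters of an element one at a time and track its conditional probability of lying in $S$. In a $t$-conflict, these $K$ probabilities sum to at least $s$ just before letter $t$.

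One way to avoid all conflicts is to choose a threshold for each color, with any $K$ thresholds summing to less than $s$. An element is discarded once its probability exceeds its threshold. A fair walk started at $1/M$ exceeds a threshold $x<1$ with probability about $1/(Mx)$, while a threshold equal to 1 costs nothing. If $a$ colors have threshold 1, the best choice for the others is about $(s-a)/(K-a)$. This yields exactly the $a$-th term of (1).

The task is to force *every* conflict-free set to pay as much as a threshold rule. We use three devices.

- We generate the walks by the Moran model [16], which lets us couple any $K$ of them so that (ii) holds.
- We place many letters between consecutive steps of a walk. Each lets us extract thresholds from an arbitrary set $F$, and an element that stays above its thresholds for long is unlikely to lie in $F$.
- The thresholds may depend on later letters. We mask those letters by a one-time pad, which makes them independent of the walk.

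Taking $k=B+1=b+1=d$ gives the following.

**Corollary 3.8.** *For every $d\ge2$ and $\epsilon>0$, there is $\mu>0$ such that no single-pass algorithm with $n^{1+\mu/\log\log n}$ bits finds a $(d-\epsilon)$-approximate vertex cover in $n$-vertex $d$-partite $d$-uniform hypergraphs with probability at least $2/3$. Here hyperedges arrive in a stream, with repetitions allowed. Likewise, no randomized online algorithm is $(d-\epsilon)$-competitive.*

**Final remarks.** Lemma 3.6 cannot be proved by packing disjoint conflicts, as is done for graphs in [5]. Let $s=1$, and let $p^*(e)$ be the largest of the conditional probabilities of $e$ described above. Put $x_e=\min\{1,2p^*(e)\}$ if $p^*(e)\ge\frac1{2K}$, and $x_e=0$ otherwise. Every conflict then has total weight at least 1. Doob's maximal inequality gives
$$\sum_e x_e\le 2|S|+\int_{1/K}^1\frac{2|S|}{y}\,dy=2(1+\ln K)|S|.$$
Hence even fractional packings certify only a value of $O(\log K)$, whereas we need $K$.

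## 4 Conclusion and discussion

Formula (1) is the exact ratio for Local ECC in both one-pass models, for every palette size and every pair of budgets. The true approximation ratio of [12] cannot be improved in these models. Its bicriteria ratio can be improved only for small palettes, and reserving random colors achieves the whole improvement.

Our lower bound has limits. It concerns adversarial arrival orders, and algorithms that produce a solution rather than an estimate of its cost. Its instances also have large rank, so it does not explain performance on typical data. Natural next questions are the optimal ratio for bounded rank, the effect of a second pass, and the streaming thresholds of Robust ECC and Global ECC.

## A Related work

Angel et al. [3] studied ECC on graphs, and Amburg et al. [2] extended it to hypergraphs. Veldt [20] related it to vertex cover and gave linear-time algorithms. More recent offline work includes [11, 17]. The survey [1] points to bicriteria inapproximability of the overlapping variants as a little-explored direction.

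Offline, vertex cover in $d$-partite $d$-uniform hypergraphs has a $d/2$-approximation [14], which is optimal under the Unique Games Conjecture [10]. Online, Lu [15] proved the factor 2 for randomized integral vertex cover in bipartite graphs even under vertex arrivals. Doron-Arad and Naor [7] and Levin [13] proved information-theoretic lower bounds for online set cover in terms of the instance size, rather than exact ratios for fixed frequency.

Several of our ingredients come from [4, 5]:

- the use of a constant-size blueprint, and condition (ii), which generalizes their ban constraint;
- the use of gambler's-ruin walks, each charged at its first maximum;
- the expansion by a product of Ruzsa–Szemerédi-type structures, followed by subsampling.

The structure in Lemma C.3 is a variant of those in [4, 8, 9]. The adversary in Theorem 3.3 follows the paging lower bound of [18]. To our knowledge, formula (1), the blueprint of Appendix C.1, and the threshold argument of Appendix C.2 are new.

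## B Technical details and proofs deferred from Section 3.1

### B.1 Proof of Theorem 3.1

After its loop, $v$ receives at most $a$ colors in $C_0$ and at most $B-a$ others. Since $F$ only shrinks, the final $F$ is $B$-feasible and all its edges are satisfied.

Fix an optimal solution with budget $b$, and let $O$ be its set of mistakes. The groups removed by the algorithm are disjoint. Each consists of $K-a$ edges at one node, with distinct colors outside $C_0$, so it contains at least $K-a-b=s-a$ members of $O$. Therefore
$$|E\setminus F|\le\frac{K-a}{s-a}\,\bigl|\{e\in O: c_e\notin C_0\}\bigr|.$$
Each color lies outside $C_0$ with probability $1-a/k$, so the expected cost is at most $\rho|O|$.

Bucketing $\delta(v)\cap F$ by color handles $v$ in $O(|\delta(v)|)$ time. Only $F$ and the starting point of $C_0$ are remembered. For the deterministic streaming algorithm, run all $k$ starting points in parallel and output the best result. ∎

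### B.2 Proof of Corollary 3.2

The term $a=0$ of (1) is $K/s$. For $1\le a\le s-1$, the $a$-th term minus $K/s$ has the sign of
$$(k-a)(K-a)s-kK(s-a)=a\bigl(kb-s(K-a)\bigr).$$
If $s\ge2$, all these quantities are nonnegative exactly when $kb\ge sB$. If $s=1$, there is no other term, and $kb\ge sB$ holds automatically. ∎

### B.3 Proof of Theorem 3.3

Use $K$ colors, with $n+1$ edges of each. Keep one *current* edge per color. Present a node lying in the $K$ current edges. The algorithm omits one of their colors, so the current edge of that color is a mistake. Replace that edge by an unused edge of the same color, and repeat.

After $n$ nodes, the algorithm has at least $n$ mistakes, and at most $n+K$ edges have been used. Give every node the $b$ colors with the most used edges. This makes at most $s(n+K)/K$ mistakes. Now let $n\to\infty$. ∎

## C Technical details and proofs deferred from Section 3.2

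### C.1 The blueprint

**The walk.** Fix an integer $M\ge kK$. Define $g:[M]\to[M]$ by $g(1)=2$ and $g(x)=x$ for $x\ge2$. For $A\subseteq[M]$ and a permutation $\pi\in\mathrm{Sym}(M)$, let
$$\mathsf{step}(A,\pi):=g^{-1}(\pi(A)).$$
This operation has two properties.

- **(M1)** If every point of $[M]$ lies in at least $s$ of $A^1,\dots,A^K$, then the same holds for the sets $\mathsf{step}(A^i,\pi)$. Indeed, these are the preimages of the $A^i$ under the single map $\pi^{-1}\circ g$.
- **(M2)** If $|A|=j$ and $\pi$ is uniform, then $|\mathsf{step}(A,\pi)|$ equals each of $j+1$ and $j-1$ with probability $\frac{j(M-j)}{M(M-1)}$, and equals $j$ otherwise.

Let $Z_0=1,Z_1,\dots$ be the Markov chain described by (M2). It is a lazy fair walk that is almost surely absorbed at $0$ or $M$. By the gambler's-ruin formula, it ever exceeds $\theta\in\{0,\dots,M\}$ with probability
$$\psi(\theta):=\begin{cases}1/(\theta+1)&\text{if }\theta<M,\\0&\text{if }\theta=M.\end{cases}$$
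Choose $\Lambda\ge1$ with $\Pr[Z_\Lambda\notin\{0,M\}]\le M^{-2}$. Let $Z^*:=\max_{0\le j\le\Lambda}Z_j$, and let $\iota$ be the first index attaining this maximum. Then
$$\Pr[Z^*>\theta]\ge\psi(\theta)-M^{-2},\qquad \frac1M\le\Pr[Z_j\ne0]\le\frac1M+M^{-2}\quad\text{for }j\ge\Lambda.\tag{2}$$

**The elements.** Set
$$R:=M^2+1,\qquad J:=M\Lambda,\qquad Q:=J+\Lambda,\qquad T:=QR.$$
The alphabet is the group $\Omega:=\mathrm{Sym}(M)^Q$ under componentwise composition. We write $w[n]$ for the $n$-th component of $w\in\Omega$. The types are the pairs $(c,\beta)\in C\times[J]$, where $c$ is the color and $\beta$ is called the *birth date*.

For $e=((c,\beta),u_1,\dots,u_T)$, define *seeds* $w_t$, permutations $\pi_n$, and sets $A_n$ by
$$w_t:=u_tu_{t-1}\cdots u_1\quad(t\in[T]),\qquad \pi_n:=w_{nR}[n]\quad(n\in[Q]),$$
$$A_\beta:=\{1\},\qquad A_{n+1}:=\mathsf{step}(A_n,\pi_n)\quad(\beta\le n\le Q).$$
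Finally, let $S:=\{e\in E_0:A_{Q+1}(e)\ne\emptyset\}$.

A *random element* of a given type has independent uniform letters. Its seeds are then independent and uniform, and so are $\pi_1,\dots,\pi_Q$. Thus $(|A_{\beta+j}|)_j$ is a copy of the walk $Z$, run for $Q+1-\beta>\Lambda$ steps. By (2), $S$ is nonempty and
$$|S|\le kJ\Bigl(\frac1M+\frac1{M^2}\Bigr)|\Omega|^T.\tag{3}$$

### C.2 Proof of Lemma 3.6

Fix a set $F\subseteq E_0$ containing no conflict. For $n\in[Q]$, let
$$I_n:=\{(n-1)R+2,\dots,nR\},$$
so that $|I_n|=M^2$. For $t\in I_n$, the index $t-1$ is not a multiple of $R$. Moreover, if $\beta\le n$, then $A_n$ is determined by the type and $u_1,\dots,u_{t-1}$. We write $u_{>t}$ for $(u_{t+1},\dots,u_T)$.

For $t\in I_n$, $y\in\Omega^{T-t}$, $c\in C$, and nonempty $A\subseteq[M]$, define
$$G(t,y,c,A):=\{w_{t-1}(e): e\in F\text{ has color }c\text{ and birth date at most }n,\ A_n(e)=A,\ u_{>t}(e)=y\}.$$
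Call $A$ *heavy* for $(t,y,c)$ if $|G(t,y,c,A)|>(1-1/K)|\Omega|$. The *threshold* $\theta_c(t,y)$ is the largest size of a heavy set, or $0$ if there is none.

For an element of type $(c,\beta)$, an index $t\in I_n$ with $n\ge\beta$ is *exposed* if $|A_n|>\theta_c(t,u_{>t})$. Let $Y$ be the number of exposed indices of the element.

**Lemma C.1.** *The following properties hold.*

- *(a) For all $n\in[Q]$, $t\in I_n$, and $y\in\Omega^{T-t}$, we have $\sum_{c\in C}\psi(\theta_c(t,y))\ge k\rho/(M+K)$.*
- *(b) A random element $e$ of any type satisfies $\mathbb E[Y\cdot\mathbf 1_{e\in F}]\le K$.*
- *(c) For a random element and any $t\in I_n$, the suffix $u_{>t}$ is independent of $(\pi_1,\dots,\pi_Q)$.*

*Proof of (a).* Abbreviate $\theta_c=\theta_c(t,y)$. If some $\theta_c=0$, the sum is at least 1. This suffices because $\rho\le K$ and $M\ge kK$. So assume that every color has a heavy set. We claim that
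$$\text{the thresholds of any }K\text{ distinct colors sum to less than }sM.\tag{4}$$

Suppose not. Then distinct colors $c_1,\dots,c_K$ have heavy sets $A^1,\dots,A^K$ of total size at least $sM$. Arrange $[M]$ on a cycle, and lay arcs of lengths $|A^1|,\dots,|A^K|$ end to end around it. Every point lies in at least $s$ arcs. Choose $\alpha^i\in\mathrm{Sym}(M)$ mapping $A^i$ onto the $i$-th arc. Let $o^i\in\Omega$ have $\alpha^i$ in component $n$ and the identity elsewhere.

For uniform $w\in\Omega$, the product $wo^i$ misses $G(t,y,c_i,A^i)$ with probability less than $1/K$. By the union bound, some $w$ has $wo^i\in G(t,y,c_i,A^i)$ for all $i$. We thus obtain elements $e^i\in F$ of color $c_i$ and birth date at most $n$ with
$$w_{t-1}(e^i)=wo^i,\qquad A_n(e^i)=A^i,\qquad u_{>t}(e^i)=y.$$
They satisfy condition (i) of Definition 3.5.

To check condition (ii), fix $z=(z_t,\dots,z_T)$. The element $e^i\langle z\rangle$ still has $A_n=A^i$, and its seed at any $t'\ge t$ is $z_{t'}\cdots z_t\,w\,o^i$. Since $nR\ge t$, its permutation $\pi_n$ equals $\pi\alpha^i$ for some $\pi$ that does not depend on $i$. Its permutations $\pi_{n+1},\dots,\pi_Q$ do not depend on $i$ either.

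Hence $A_{n+1}(e^i\langle z\rangle)=\mathsf{step}(\alpha^i(A^i),\pi)$, and all later steps are common to the $K$ elements. By (M1), every point lies in at least $s$ of the sets $A_{Q+1}(e^i\langle z\rangle)$. In particular, at least $s$ of these sets are nonempty. So $F$ contains a $t$-conflict, a contradiction. This proves (4).

Let $a$ be the number of colors with threshold $M$. By (4), $a\le s-1=B-b$. Also by (4), any $K-a$ of the other $k-a$ thresholds sum to less than $(s-a)M$. The mean of those $k-a$ thresholds is therefore less than $(s-a)M/(K-a)$. Convexity of $x\mapsto1/(x+1)$ gives
$$\sum_c\psi(\theta_c)\ge\frac{(k-a)(K-a)}{(s-a)M+K-a}\ge\frac{(k-a)(K-a)}{(s-a)(M+K)}\ge\frac{k\rho}{M+K}.$$

*Proof of (b).* Let the type be $(c,\beta)$. First reveal the seeds $w_R,w_{2R},\dots,w_{QR}$, which determine all the sets $A_n$. Then reveal the other seeds in *decreasing* order of index.

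Let $t\in I_n$ with $n\ge\beta$. Just before $w_{t-1}$ is revealed, we know $w_t,\dots,w_T$, and hence $u_{>t}$. We therefore know whether $t$ is exposed, while $w_{t-1}$ is still uniform.

If $t$ is exposed, then $A_n$ is nonempty and not heavy. Membership $e\in F$ requires $w_{t-1}\in G(t,u_{>t},c,A_n)$, which has conditional probability at most $1-1/K$. Applying this to the first $j$ exposed indices encountered gives
$$\Pr[e\in F\text{ and }Y\ge j]\le(1-1/K)^j.$$
Summing over $j\ge1$ proves (b).

*Proof of (c).* Condition on $u_{>t}$. The seeds $w_1,\dots,w_t$ remain independent and uniform. For $n'<n$, the permutation $\pi_{n'}$ is a component of $w_{n'R}$, and $n'R<t$. For $n'\ge n$, we have
$$\pi_{n'}=(u_{n'R}\cdots u_{t+1})[n']\circ w_t[n'],$$
where the first factor is fixed (and is the identity if $n'R=t$). Different $n'\ge n$ use different components of $w_t$. Thus $\pi_1,\dots,\pi_Q$ are independent and uniform for every value of $u_{>t}$. ∎

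**Lemma C.2.** *We have*
$$\frac{|E_0\setminus F|}{kJ|\Omega|^T}\ge\Bigl(1-\frac1M\Bigr)\Bigl(\frac{\rho}{M+K}-\frac1{M^2}\Bigr)-\frac K{M^2}.$$

*Proof.* Take a random element $e$ of type $(c,\beta)$, and define $Z^*$ and $\iota$ from its walk $Z_j=|A_{\beta+j}|$. Note that $\beta+\iota\le Q$. Let $Y_{c,\beta}$ count the exposed indices in $I_{\beta+\iota}$. We have $Y_{c,\beta}\le M^2$ and $Y_{c,\beta}\le Y$. Property (b) therefore gives
$$\Pr[e\notin F]\ge\frac{\mathbb E[Y_{c,\beta}\mathbf 1_{e\notin F}]}{M^2}\ge\frac{\mathbb E[Y_{c,\beta}]-K}{M^2}.\tag{5}$$

Put $\psi_j(\theta):=\Pr[\iota=j\text{ and }Z^*>\theta]$. This does not depend on the type. The pair $(\iota,Z^*)$ is a function of $\pi_1,\dots,\pi_Q$, so property (c) gives
$$\mathbb E[Y_{c,\beta}]=\sum_{j=0}^{\Lambda}\ \sum_{t\in I_{\beta+j}}\mathbb E_y\bigl[\psi_j(\theta_c(t,y))\bigr],$$
where $y$ is uniform in $\Omega^{T-t}$.

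Sum this over all types, keeping only the terms in which $n=\beta+j$ satisfies $\Lambda<n\le J$. Each such $n$ occurs with every $j\in\{0,\dots,\Lambda\}$. By (2), $\sum_j\psi_j(\theta)\ge\psi(\theta)-M^{-2}$. Property (a) now yields
$$\sum_{c,\beta}\mathbb E[Y_{c,\beta}]\ge\sum_{n=\Lambda+1}^{J}\ \sum_{t\in I_n}\mathbb E_y\sum_{c}\bigl(\psi(\theta_c(t,y))-M^{-2}\bigr)\ge(J-\Lambda)M^2k\Bigl(\frac\rho{M+K}-\frac1{M^2}\Bigr).$$
Sum (5) over the $kJ$ types and use $J-\Lambda=(1-1/M)J$. ∎

By (3) and Lemma C.2, the blueprint has value at least
$$\frac{(1-1/M)\bigl(\rho/(M+K)-M^{-2}\bigr)-KM^{-2}}{M^{-1}+M^{-2}}.$$
This tends to $\rho$ as $M\to\infty$, which proves Lemma 3.6. ∎

### C.3 The hard instances

Fix a covering blueprint of value $\lambda$. Let $q=|\Omega|$, and identify $\Omega$ with $\{0,\dots,q-1\}$ as a set. Let $\Delta$ be the number of pairs consisting of an index $t$ and a $t$-conflict. Put
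$$\xi:=\frac{\epsilon}{2(\lambda+1)},\qquad\kappa:=\frac\xi T.$$
Choose an integer $h\ge3$ and a probability $\gamma\in(0,1)$ such that
$$\frac{2T|E_0|}{h}+2K\gamma\Delta\le\xi|S|.\tag{6}$$
All these quantities are constants. Asymptotic notation refers to a parameter $\ell\to\infty$ that ranges over multiples of $hq$. Let $N:=2^\ell$.

**Lemma C.3.** *There are a set $X$ with $\log|X|=\Theta(\ell\log\ell)$ and a set $\mathcal D$ of $N$ directions with the following properties. Each $D\in\mathcal D$ has a map $\phi_D:X\to\Omega$, a partition of $X$ into $D$-lines, and a set of $D$-safe points, such that:*

- *(a) $\phi_D$ maps each $D$-line bijectively onto $\Omega$;*
- *(b) all but a $2/h$ fraction of $X$ is $D$-safe;*
- *(c) if $D'\ne D$ and a $D'$-line contains a $D$-safe point, then $\phi_D$ is constant on that line.*

*Proof.* Consider functions $[\ell]\to[4^{hq}]$. A given function agrees in at least $\ell/(hq)$ places with at most a $2^\ell4^{-\ell}=2^{-\ell}$ fraction of all functions. We can therefore greedily choose $N$ functions, any two of which agree in fewer than $\ell/(hq)$ places. Let $\mathcal D$ consist of their graphs, which are $\ell$-element subsets of $W:=[\ell]\times[4^{hq}]$.

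Let $X:=\mathbb Z_{q\ell}^W$. For $x\in X$, let $x(D)\in\{0,\dots,q\ell-1\}$ be the sum of the coordinates of $x$ in $D$, modulo $q\ell$. Put $\phi_D(x):=\lfloor x(D)/\ell\rfloor$. Adding the indicator vector $\mathbf 1_D$ increases $\phi_D$ by 1 modulo $q$. Hence the sets
$$\{x+j\mathbf 1_D:0\le j<q\}\qquad\text{with }\phi_D(x)=0$$
partition $X$ and satisfy (a). These are the $D$-lines.

Call $x$ *$D$-safe* if $\ell/h\le(x(D)\bmod\ell)<\ell-\ell/h$. For uniform $x$, the value $x(D)$ is uniform, which gives (b). Two points of a $D'$-line differ by $j\mathbf 1_{D'}$ with $|j|<q$. Moving between them shifts $x(D)$ by $j|D\cap D'|$, whose absolute value is less than $\ell/h$. This gives (c). ∎

**Edges.** The edge set is $E:=P\times X^T$, and each edge has the color of its type. Draw $D_1,\dots,D_T\in\mathcal D$ independently and uniformly, and define
$$\Phi(p,x_1,\dots,x_T):=(p,\phi_{D_1}(x_1),\dots,\phi_{D_T}(x_T))\in E_0.$$
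A *box* is a set $P\times\mathcal L_1\times\dots\times\mathcal L_T$, where each $\mathcal L_t$ is a $D_t$-line. The $\nu:=(|X|/q)^T$ boxes partition $E$, and $\Phi$ maps each box bijectively onto $E_0$. In particular, $m=\nu|E_0|$.

**Candidates.** For $t\in[T]$ and $D\in\mathcal D$, let $\mathcal C_t(D)$ be the family of all sets of $K$ edges $(p^i,x^i_1,\dots,x^i_T)$, $i\in[K]$, of distinct colors that satisfy the following conditions.

1. For each $j<t$, the points $x^1_j,\dots,x^K_j$ lie on one $D_j$-line.
2. The points $x^1_t,\dots,x^K_t$ lie on one $D$-line.
3. For each $j>t$, the points $x^1_j,\dots,x^K_j$ are equal.
4. For every $z\in\Omega^{T-t+1}$, at least $s$ of the elements $(p^i,\phi_{D_1}(x^i_1),\dots,\phi_{D_{t-1}}(x^i_{t-1}),z)$ lie in $S$.

The family $\mathcal C_t(D)$ depends on $D_1,\dots,D_{t-1}$, but not on $D_t,\dots,D_T$. Call the members of $\mathcal C_t(D_t)$ *special*. They are exactly the sets that lie within one box and are mapped by $\Phi$ to $t$-conflicts. Hence $\sum_t|\mathcal C_t(D_t)|=\Delta\nu$.

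**Nodes.** For each triple consisting of $t\in[T]$, $D\in\mathcal D$, and a $K$-subset of $E$, toss a coin with heads probability $\gamma$. The coins are independent of each other and of the directions. A member of $\mathcal C_t(D)$ is *selected* if its coin is heads.

The input has $T$ phases. For every $D\in\mathcal D$ and every selected member of $\mathcal C_t(D)$, phase $t$ presents a new node lying in exactly those $K$ edges. The order within a phase follows any fixed rule. Note that the first $t$ phases do not depend on $D_t$.

### C.4 Proof of Lemma 3.7

Let $U:=(1+\xi)\nu|S|$, which is $\Omega(m)$.

**Lemma C.4.** *With probability $1-o(1)$, we have $\mathsf{OPT}_b\le U$.*

*Proof.* Let $O$ be the union of three sets:

- the set $\Phi^{-1}(S)$;
- the edges $(p,x_1,\dots,x_T)$ for which some $x_t$ is not $D_t$-safe;
- the edges of all selected special candidates.

We show that every node has at least $s$ of its $K$ edges in $O$. Then $E\setminus O$ is $b$-feasible.

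Consider a node that comes from $\mathcal C_t(D)$. If $D=D_t$, or if none of the points $x^i_t$ is $D_t$-safe, then all its edges are in $O$. Otherwise, Lemma C.3(c) shows that $\phi_{D_t}(x^i_t)$ is the same for all $i$. Together with condition 3, this means that the images of the $K$ edges under $\Phi$ agree in letters $t,\dots,T$. By condition 4, at least $s$ of these images lie in $S$.

The number of selected special candidates is binomial with parameters $\Delta\nu$ and $\gamma$. It is at most $2\gamma\Delta\nu$ with probability $1-o(1)$. In that event, (6) gives
$$|O|\le\nu|S|+\frac{2T}{h}\nu|E_0|+2K\gamma\Delta\nu\le U.\qquad∎$$

Call a set $F\subseteq E$ *lucky for $(t,D)$* if it contains at least $\kappa\nu$ members of $\mathcal C_t(D)$ and none of those members is selected. Put $\mathsf{mem}:=\gamma\kappa^2\nu N/2$.

**Lemma C.5.** *Fix $t$ and $D_1,\dots,D_{t-1}$. Let $\mathcal F$ be a family of at most $2^{\mathsf{mem}}$ maps $\mathcal D\to2^E$, chosen independently of the coins of phase $t$. With probability $1-o(1)$, every $f\in\mathcal F$ has fewer than $\kappa N$ directions $D$ for which $f(D)$ is lucky for $(t,D)$.*

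*Proof.* Fix $f$ and a set of at least $\kappa N$ directions. For $f(D)$ to be lucky for all of them, at least $\kappa^2\nu N$ specified coins must be tails. This has probability at most $e^{-\gamma\kappa^2\nu N}$. A union bound over the maps and the sets of directions gives failure probability at most
$$2^{\mathsf{mem}+N}e^{-\gamma\kappa^2\nu N}\le e^{N(1-\gamma\kappa^2\nu/2)}=o(1).\qquad∎$$

**Lemma C.6.** *Let $F$ be the output of an online algorithm, or of a streaming algorithm with at most $\mathsf{mem}$ bits. For each $t$, the probability that $F$ is $B$-feasible and contains at least $\kappa\nu$ members of $\mathcal C_t(D_t)$ is at most $\kappa+o(1)$.*

*Proof.* A $B$-feasible set contains no selected candidate, since a selected candidate consists of $B+1$ edges of distinct colors at one node. So it suffices to bound the probability that $F$ is lucky for $(t,D_t)$.

Fix the algorithm's random string, all directions other than $D_t$, and all coins outside phase $t$. The first $t$ phases now depend only on the coins of phase $t$. The later phases depend only on $D_t$, which is uniform and independent of those coins.

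*Streaming algorithms.* For each memory state $\Pi$, let $f_\Pi(D)$ be the output obtained by continuing from $\Pi$ at the end of phase $t$ when $D_t=D$. These at most $2^{\mathsf{mem}}$ maps do not depend on the coins of phase $t$. The actual state $\Pi$ does not depend on $D_t$, and $F=f_\Pi(D_t)$. By Lemma C.5, $F$ is lucky for $(t,D_t)$ with probability at most $\kappa+o(1)$.

*Online algorithms.* Let $F_t$ be the set of edges that are not yet mistakes at the end of phase $t$. This set does not depend on $D_t$, and it contains no selected candidate of phase $t$. Since $F\subseteq F_t$, if $F$ is lucky for $(t,D_t)$ then so is $F_t$. Apply Lemma C.5 to the $2^m$ constant maps. This is allowed because $m=\nu|E_0|\le\mathsf{mem}$ for large $\ell$. ∎

We now finish the proof of Lemma 3.7. By Lemmas C.4 and C.6, the following holds with probability at least $1-T\kappa-o(1)\ge1-\epsilon$. We have $\mathsf{OPT}_b\le U$, and the output $F$ either is not $B$-feasible or contains fewer than $T\kappa\nu=\xi\nu$ special candidates.

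In the latter case, at least $(1-\xi)\nu$ boxes contain no special candidate that lies inside $F$. For each such box, $\Phi$ maps the part of $F$ in the box to a conflict-free subset of $E_0$. So $F$ omits at least $\lambda|S|$ edges of the box. Therefore
$$|E\setminus F|\ge(1-\xi)\nu\lambda|S|=\frac{1-\xi}{1+\xi}\,\lambda U\ge(\lambda-\epsilon)U.$$

Finally, $\log m=\Theta(\ell\log\ell)$, so $N=m^{\Theta(1/\log\log m)}$. Since $\mathsf{mem}=\Theta(mN)$, we have $\mathsf{mem}\ge m^{1+\mu/\log\log m}$ and $U\ge\mu m$ for a suitable constant $\mu>0$ and all large $\ell$. ∎

### C.5 Proof of Theorem 3.4 and Corollary 3.8

Theorem 3.4 follows by applying Lemmas 3.6 and 3.7, each with $\epsilon/2$.

For Corollary 3.8, take $k=B+1=b+1=d$, so that $\rho=d$. Every node of a hard instance lies in exactly one edge of each color. View the edges as the vertices of a $d$-partite hypergraph, and view each arriving node $v$ as the hyperedge $\delta(v)$. A set $F$ is $b$-feasible exactly when its complement is a vertex cover.

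A streaming vertex cover algorithm is therefore a streaming algorithm in the sense of Definition 2.3. An online vertex cover algorithm yields one in the sense of Definition 2.2: give each node the colors of its edges that are outside the current cover. Every mistake then belongs to the cover. Apply Theorem 3.4 with a sufficiently small error parameter. ∎
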